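# A short convergence proof for the double iteratively reweighted algorithm for group sparse nonconvex models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the convergence theorem of Nie, Tu, Ye and Sun for the inexact double iteratively reweighted algorithm. All five assertions of the theorem are proved, including the stationarity of every accumulation point. We pass to the limit once in the approximate optimality conditions of the subproblems. An explicit quotient then controls the multipliers from above and below, and the other assertions are equality cases of one chain of inequalities. The proof does not need the strict concavity of the penalty that was originally assumed. When strict concavity holds, the same chain shows that the differences of consecutive iterates tend to zero, a point which those authors left open.

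**Keywords** Group sparsity · Iteratively reweighted algorithm · Nonconvex constraint · Stationary point

## 1 Introduction

Group sparse optimization looks for solutions in which most of a prescribed family of blocks vanish. Unconstrained models add a group penalty to a least squares loss, such as the $\ell_{2,1}$ norm of Yuan and Lin [10] or the $\ell_{p,q}$ regularizer studied in [3]. Constrained models instead bound the loss. For example, Pan and Chen [7] minimize a capped folded concave group penalty under convex constraints by a smoothing penalty method.

Robust losses lead to models whose constraint is nonconvex as well. Nie, Tu, Ye and Sun [6] consider

$$
\min_{x\in\mathbb R^n}\ F(x):=\sum_{i=1}^q\psi(\|x_{\mathcal G_i}\|)\quad\text{s.t.}\quad H(x):=\sum_{i=1}^m\phi\big((a_i^Tx-b_i)^2\big)\le\sigma. \tag{1}
$$

Here $\mathcal G_1,\dots,\mathcal G_q$ partition $\{1,\dots,n\}$, the $a_i^T$ are the rows of $A\in\mathbb R^{m\times n}$, and $b\in\mathbb R^m$. We work under their hypotheses, collected from [6, Assumption 1 and Fact 2].

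**Assumption 1.**

(i) The functions $\psi,\phi:\mathbb R_+\to\mathbb R_+$ are continuous and concave, and vanish at $0$. They are differentiable on $(0,\infty)$, and their derivatives have finite positive limits at $0$. Moreover, $\psi'>0$, $\phi'\ge0$, and $\psi(t)\to\infty$ as $t\to\infty$.

(ii) The function $\psi$ is strictly concave.

(iii) The matrix $A$ has rank $m$, and $0<\sigma<H(0)$.

(iv) With $\bar\phi=\sup\phi\in(0,\infty]$, one has $\sigma\notin\{j\bar\phi: j=1,\dots,m\}$.

In particular, the right derivatives $\psi'_+>0$ and $\phi'_+\ge0$ are continuous on $\mathbb R_+$. The feasible set $\mathfrak F=\{x:H(x)\le\sigma\}$ is closed and does not contain $0$.

For singleton groups, Sun and Pong [9] combined reweighted $\ell_1$ minimization [1] with reweighted least squares [2] into an inexact feasible method, and proved that its accumulation points are stationary. The main theorem of [6], Theorem 2 there, extends this result to (1) and to a Bregman stopping criterion. Its proof follows [9], to which several steps are referred. It first compares the group norms of consecutive iterates. It then uses an auxiliary sequence that is feasible for perturbed subproblems, a perturbed Lagrangian estimate, two contradiction arguments for the multipliers, a separate proof that the constraint is active, and a case analysis of the indices at which $\phi'_+$ vanishes. We know of no other proof of the theorem.

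For a related method with exactly solved subproblems, Lu [4, Theorem 3.4] uses Robinson's error bound to show that an accumulation point solves its own subproblem, and then applies the multiplier rule. That theorem does not treat inexact solutions or the multipliers produced along the iteration.

Our contributions are the following.

- We prove all of [6, Theorem 2] without the intermediate steps just listed and without an error bound. Because the limit is taken first, there are no perturbation terms to estimate. The theorem is read off from two formulas, (13) and (14) below.
- The proof does not use Assumption 1(ii). It therefore also covers the group lasso penalty $\psi(t)=t$.
- Under Assumption 1(ii), we obtain $x^{k+1}-x^k\to0$. The conclusion of [6] names this property as an unresolved difficulty.

Taking a joint limit of two consecutive iterates is a classical device associated with Zangwill [11]. Its use with strict descent to obtain vanishing steps goes back to Meyer [5]. Controlling multipliers by means of a Slater point is also standard. The preparatory statements below come from [6, 8, 9], and we prove each one that we use.

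Section 2 fixes the notation and proves two elementary facts. Section 3 recalls the algorithm, Section 4 contains the convergence proof, and Section 5 concludes.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\partial$ for the subdifferential of a convex function, and $N_U(u)$ for the normal cone of a convex set $U$ at $u$. This cone is empty if $u\notin U$.

Put $r_i(x)=a_i^Tx-b_i$ and $e=A^\dagger b$, so that $Ae=b$. For $x,z\in\mathbb R^n$, define

$$
\begin{aligned}
W_x(z)&=\sum_{i=1}^q\psi'_+(\|x_{\mathcal G_i}\|)\,\|z_{\mathcal G_i}\|,\\
A_x&=\operatorname{Diag}\Big(\sqrt{\phi'_+(r_1(x)^2)},\dots,\sqrt{\phi'_+(r_m(x)^2)}\Big)A,\\
\sigma_x&=\sigma-H(x)+\|A_x(x-e)\|^2.
\end{aligned} \tag{2}
$$

These quantities are jointly continuous in $(x,z)$. The function $W_x$ is a norm, and $p\in\partial W_x(z)$ means that, for every $i$,

$$
\begin{cases}
p_{\mathcal G_i}=\psi'_+(\|x_{\mathcal G_i}\|)\,z_{\mathcal G_i}/\|z_{\mathcal G_i}\|&\text{if }z_{\mathcal G_i}\ne0,\\
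\|p_{\mathcal G_i}\|\le\psi'_+(\|x_{\mathcal G_i}\|)&\text{if }z_{\mathcal G_i}=0.
\end{cases} \tag{3}
$$

In particular, $\|p\|\le\sqrt q\,\psi'_+(0)$, and $p\neq0$ whenever $z\ne0$.

Only Bregman distances from the origin will be needed.

**Definition 1** (Bregman distance). Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be strictly convex, finite near $0$ and differentiable at $0$. For $\xi\in\mathbb R^n$ and $C\subseteq\mathbb R^n$, set

$$
D_f(\xi,0)=f(\xi)-f(0)-\langle\nabla f(0),\xi\rangle,\qquad D_f(C,0)=\inf_{\xi\in C}D_f(\xi,0),
$$

where $\inf\emptyset=\infty$.

The following fact is derived in [6] from [8, Theorem 2.4]. It also has a direct proof.

**Fact 1.** *If $D_f(\xi^k,0)\to0$, then $\xi^k\to0$.*

*Proof.* The convex function $d=D_f(\cdot,0)$ is continuous near $0$, vanishes at $0$, and is positive elsewhere. For every small $\rho>0$, it thus has a minimum $c_\rho>0$ on the sphere $\|\xi\|=\rho$. By convexity, $d(\xi)\ge d(\rho\xi/\|\xi\|)\ge c_\rho$ whenever $\|\xi\|\ge\rho$. Hence $\|\xi^k\|<\rho$ for all large $k$. ∎

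**Definition 2.** A point $x\in\mathfrak F$ is *stationary* for (1) if some $\lambda\ge0$ satisfies $\lambda(H(x)-\sigma)=0$ and

$$
0\in\partial W_x(x)+2\lambda A_x^TA_x(x-e). \tag{4}
$$

This is [6, Definition 2]. Indeed, $\partial W_x(x)$ is the set written there as $\Psi'_+(x_{\mathcal G})\circ\partial G(x)$, and $A_x^TA_x(x-e)=\sum_i\phi'_+(r_i(x)^2)\,r_i(x)\,a_i$.

Assumption 1(iv) enters only through the next fact, whose argument is that of [9, Proposition 2.1 and Lemma 3.1].

**Fact 2.** *For every $x\in\mathfrak F$, one has $\sigma_x>0$.*

*Proof.* All terms in $\sigma_x=(\sigma-H(x))+\sum_i\phi'_+(r_i(x)^2)\,r_i(x)^2$ are nonnegative. Suppose that they all vanish. Then for each $i$, either $r_i(x)=0$ or $r_i(x)^2$ maximizes the concave function $\phi$. Thus $\sigma=H(x)$ is a sum of $m$ numbers from $\{0,\bar\phi\}$. Since $\sigma>0$, this contradicts Assumption 1(iv). ∎

## 3 Double iteratively reweighted algorithm for group sparsity models

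Bounding $\psi$ and $\phi$ by their tangent lines gives, for all $x,z\in\mathbb R^n$,

$$
F(z)-F(x)\le W_x(z)-W_x(x), \tag{5}
$$

$$
H(z)-\sigma\le\|A_x(z-e)\|^2-\sigma_x. \tag{6}
$$

Given $x^k\in\mathfrak F$, write $W_k,A_k,\sigma_k$ for the quantities (2) at $x=x^k$, and let $U^k=\{u:\|u\|^2\le\sigma_k\}$. The two bounds lead to the convex subproblem

$$
\min_{z,u}\ W_k(z)\quad\text{s.t.}\quad A_k(z-e)=u,\quad u\in U^k. \tag{7}
$$

The method of [6] solves (7) approximately and restores feasibility by moving towards $e$.

---

**Algorithm 1** ([6, Algorithm 1]). Choose positive sequences with $\tau_k\to0$ and $\sum_k\mu_k<\infty$, and put $x^0=e$. For $k=0,1,2,\dots$, perform the following steps.

1. Choose $0<\epsilon_k\le\min\{\sigma_k,\sqrt{\sigma_k},\tau_k\}$ and define
$$
P_k(z)=e+\frac{z-e}{\theta_k(z)},\qquad\theta_k(z)=\max\Big\{1,\frac{\|A_k(z-e)\|}{\sqrt{\sigma_k}}\Big\}.
$$

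2. Find $(\tilde x^{k+1},\tilde u^{k+1})$ satisfying
$$
D_f\big(\partial W_k(\tilde x^{k+1})+A_k^TN_{U^k}(\tilde u^{k+1}),\,0\big)\le\epsilon_k, \tag{8}
$$
$$
\|A_k(\tilde x^{k+1}-e)-\tilde u^{k+1}\|\le\epsilon_k, \tag{9}
$$
$$
W_k(P_k(\tilde x^{k+1}))\le W_k(x^k)+\mu_k. \tag{10}
$$

3. Put $x^{k+1}=P_k(\tilde x^{k+1})$.

---

**Remark 1.**

(i) Only the notation differs from [6], where $A_ke$ is called $b^k$ and $W_k(z)$ is written $\|\omega^k_{\mathcal G}\circ G(z)\|_1$.

(ii) All iterates are feasible. Indeed, $H(x^0)=0$. If $x^k\in\mathfrak F$, then $\sigma_k>0$ by Fact 2, and $\|A_k(x^{k+1}-e)\|^2\le\sigma_k$ by the definition of $P_k$. Hence $x^{k+1}\in\mathfrak F$ by (6).

(iii) The set in (8) must be nonempty, so $\tilde u^{k+1}\in U^k$.

(iv) Step 2 can always be carried out. Problem (7) has a coercive objective and the Slater point $(e,0)$, so it has a solution satisfying (8) and (9) with zero error. This solution satisfies (10) because $(x^k,A_k(x^k-e))$ is feasible for (7). In [6], Step 2 is implemented by ADMM. The choice of solver plays no role below.

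## 4 Convergence analysis

We need two basic properties of the iterates; compare [9, Proposition 3.1]. The argument for (i) is the one given there. In (ii), expressing the difference through $x^{k+1}$ avoids a separate proof that $\{\tilde x^k\}$ is bounded.

**Proposition 1.** *Under Assumption 1(i), (iii) and (iv), the iterates of Algorithm 1 have the following properties.*

(i) *The sequence $\{F(x^k)\}$ converges, and $\{x^k\}$ is bounded.*

(ii) *$\tilde x^{k+1}-x^{k+1}\to0$.*

*Proof.* (i): By (5) and (10), $F(x^{k+1})\le F(x^k)+\mu_k$. The nonnegative sequence $F(x^k)+\sum_{j\ge k}\mu_j$ is therefore nonincreasing, so $\{F(x^k)\}$ converges. Since $F$ is coercive, $\{x^k\}$ is bounded.

(ii): By (9) and Remark 1(iii), $1\le\theta_k(\tilde x^{k+1})\le1+\epsilon_k/\sqrt{\sigma_k}\le1+\sqrt{\epsilon_k}$. Since $\epsilon_k\to0$, part (i) gives

$$
\tilde x^{k+1}-x^{k+1}=\big(\theta_k(\tilde x^{k+1})-1\big)(x^{k+1}-e)\to0.\qquad∎
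$$

We next introduce the multipliers. The set in (8) contains a vector $\xi^k$ with $D_f(\xi^k,0)\le2\epsilon_k$, and $\xi^k\to0$ by Fact 1. As $U^k$ is a ball of positive radius, there are $p^k\in\partial W_k(\tilde x^{k+1})$ and $\tilde\lambda_k\ge0$ such that

$$
\xi^k=p^k+\tilde\lambda_kA_k^T\tilde u^{k+1},\qquad\tilde\lambda_k\big(\|\tilde u^{k+1}\|^2-\sigma_k\big)=0. \tag{11}
$$

Fix any such choice. This includes the choices made in [6], where $D_f(\xi^k,0)\le\epsilon_k$. The following is [6, Theorem 2] with the hypothesis of strict concavity removed.

**Theorem 1.** *Suppose that Assumption 1(i), (iii) and (iv) hold. Let $\{x^k\}$ and $\{\tilde x^k\}$ be generated by Algorithm 1, and let $\{\tilde\lambda_k\}$ be as in (11). Then:*

(i) *$\liminf_{k\to\infty}\tilde\lambda_k>0$.*

(ii) *$\phi'_+\big((a_i^Tx^k-b_i)^2\big)\,a_i^T(\tilde x^{k+1}-x^k)\to0$ for each $i$.*

(iii) *Each accumulation point $x^*$ of $\{x^k\}$ satisfies $H(x^*)=\sigma$.*

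(iv) *$\sup_k\tilde\lambda_k<\infty$.*

(v) *Each accumulation point of $\{x^k\}$ is stationary for (1).*

*Proof.* Let $K\subseteq\mathbb N$ be any infinite set. The sequences $\{x^k\}$ and $\{p^k\}$ are bounded, so after shrinking $K$ we have $(x^k,x^{k+1},p^k)\to(x,z,p)$ along $K$. All limits below are taken along $K$.

By Remark 1(ii) and Proposition 1, we have $x,z\in\mathfrak F$, $F(x)=F(z)$ and $\tilde x^{k+1}\to z$. Put $u=A_x(z-e)$ and $v=A_x(x-e)$. Passing to the limit in (9), in (11), and in the subgradient inequality for $p^k$ gives

$$
\tilde u^{k+1}\to u,\qquad\tilde\lambda_kA_k^T\tilde u^{k+1}\to-p,\qquad p\in\partial W_x(z). \tag{12}
$$

Since $0\notin\mathfrak F$, we have $z\ne0$ and hence $p\ne0$. Thus $\tilde\lambda_k>0$ for large $k\in K$, and (11) and Fact 2 yield $\|u\|^2=\sigma_x>0$. Moreover, $A_x^Tu\ne0$ because $\langle A_x^Tu,z-e\rangle=\|u\|^2$. It now follows from (12) that

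$$
\tilde\lambda_k\to\lambda:=\frac{\|p\|}{\|A_x^Tu\|}\in(0,\infty),\qquad p=-\lambda A_x^Tu. \tag{13}
$$

By (2), $\|u\|^2-\|v\|^2=\sigma-H(x)\ge0$. Using (5), the subgradient inequality at $z$, and (13) in turn, we obtain

$$
\begin{aligned}
0=F(z)-F(x)&\le W_x(z)-W_x(x)\le\langle p,z-x\rangle\\
&=-\lambda\langle u,u-v\rangle=-\frac\lambda2\Big(\|u-v\|^2+\sigma-H(x)\Big)\le0.
\end{aligned} \tag{14}
$$

All three inequalities are therefore equalities. The third gives $u=v$ and $H(x)=\sigma$. The second gives $p\in\partial W_x(x)$, since for every $y\in\mathbb R^n$,

$$
W_x(y)\ge W_x(z)+\langle p,y-z\rangle=W_x(x)+\langle p,y-x\rangle.
$$

As $p=-\lambda A_x^Tv$, the point $x$ satisfies Definition 2 with multiplier $\lambda/2$.

Every accumulation point of $\{x^k\}$ occurs as $x$ for a suitable $K$, which proves (iii) and (v). We have also shown that every infinite set of indices has an infinite subset along which $\tilde\lambda_k$ tends to a limit in $(0,\infty)$ and $A_k(\tilde x^{k+1}-x^k)$ tends to $u-v=0$. This proves (i) and (iv), and shows that $A_k(\tilde x^{k+1}-x^k)\to0$ along the whole sequence. Multiplying the $i$-th entry by $\sqrt{\phi'_+(r_i(x^k)^2)}\le\sqrt{\phi'_+(0)}$ gives (ii). ∎

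Under strict concavity, equality in the first inequality of (14) gives more.

**Corollary 1.** *Under Assumption 1, the iterates of Algorithm 1 satisfy $x^{k+1}-x^k\to0$.*

*Proof.* It suffices to show that $z=x$ in the preceding proof. By (14), equality holds in (5), so strict concavity forces $\|z_{\mathcal G_i}\|=\|x_{\mathcal G_i}\|$ for every $i$. If this common norm is zero, both blocks vanish. Otherwise, since $p\in\partial W_x(z)\cap\partial W_x(x)$, formula (3) shows that both blocks are positive multiples of $p_{\mathcal G_i}$. They have the same norm, so they coincide. ∎

**Remark 2.** The experiments in [6] stop the outer loop when $\|x^{k+1}-x^k\|/\max\{\|x^k\|,1\}$ falls below a positive tolerance. By Corollary 1, Algorithm 1 passes any such test after finitely many iterations.

## 5 Conclusion

We have proved the convergence theorem of [6] by a single compactness argument. The quotient (13) gives both bounds on the multipliers. The equality cases of (14) give the vanishing of the weighted residual differences, the activity of the constraint, and stationarity. For strictly concave penalties they also give $x^{k+1}-x^k\to0$. The argument is qualitative, and it does not address convergence of the whole sequence or its rate.
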